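# The Round Complexity of Background Sampling for Maximum Entropy Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for $\ell_1$-regularized maximum entropy (maxent) density estimation assume that expectations over the whole sample space can be computed. In practice, these are replaced by averages over sampled background points. We determine, up to logarithmic factors, how many rounds of such sampling are needed. The features are bounded, the target is arbitrary, and the learner may sample from any reweighting of the default distribution. It must come within a small constant of the log loss of the best Gibbs distribution whose weights have $\ell_1$-norm at most $B$. When the numbers of points and features are suitably large polynomials in $B$, the answer is $B^{2/3}$ rounds if the output must be a Gibbs distribution, and $B^{1/2}$ rounds otherwise. If the competitor's density relative to the default is counted only up to a cap $R\ge3$, the second answer becomes $\min\{\ln R,B^{1/2}\}$, while the first does not change. With such a cap, a single round of about $R$ background points per target sample recovers the usual maxent rate. In contrast, a single-round learner with Gibbs output needs $e^{\Omega(B)}$ points even for $R=3$.

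## 1 Introduction

Dudík, Phillips and Schapire [8] showed that maxent with relaxed constraints generalizes well from few samples. Given $m$ samples from an arbitrary target and $n$ bounded features, its log loss exceeds that of any Gibbs distribution with $\|\lambda\|_1\le B$ by only $O(B\sqrt{(\ln n)/m})$. This bound does not depend on the size of the sample space. Their algorithms do, because every update takes expectations over the entire space.

In species distribution modeling, the samples are *presence records* and the space is a map. The map is commonly replaced by a random set of *background points* [9, 18]. When the space is too large to list, the usual method is Monte Carlo maximum likelihood [11]: draw points from the current model, refit, and repeat. Points within a round can be drawn in parallel, or in one pass over a map, but the rounds are sequential. How many points and rounds are needed before the maxent guarantee applies?

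We answer this question for learners that may sample from any reweighting of the default distribution. The answer depends on whether the learner is *proper*, meaning that it returns a Gibbs distribution. It also depends on a cap $R$ on the competitor's density relative to the default. A species spread evenly over a fraction $1/R$ of the map has this relative density, and $R=\infty$ gives the benchmark of [8].

For constant accuracy and $R\ge3$, with the numbers of points and features suitably large polynomials in $B$, the optimal number of rounds is as follows (Corollary 1). Tildes hide powers of $\ln B$.

| Output | Rounds |
|---|---|
| a Gibbs distribution | $\tilde\Theta(B^{2/3})$ |
| any distribution | $\tilde\Theta(\min\{\ln R,\sqrt B\})$ |

The theorems also trade points against rounds. For instance, a proper learner with $T$ rounds needs $\exp(\Omega(B/T^{3/2}))$ points in the worst case, even when $R=3$. Thus, fitting Gibbs weights to one polynomial-size background sample cannot in general retain the maxent guarantee. An average of capped Gibbs densities does retain it for the capped benchmark, using about $R$ background points per presence record.

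The closest previous work is in convex optimization. The exponent $2/3$ is that of acceleration with a ball oracle, due to Carmon et al. [2]. Carmon, Jambulapati, Jin and Sidford applied this method to softmax objectives, with a Euclidean lower bound [4], and extended it to the simplex [5]. Our proper upper bound adapts their idea. Our lower bounds use hidden chains, in the tradition of Nemirovski [17] and of [4, 7], but must withstand arbitrary reweightings rather than local queries to an objective.

The main algorithmic contribution is the exponent $1/2$, which no proper learner can reach. We first solve the problem coarsely, using Gaussian smoothing and reweighted queries as in [1, 3]. To make this work in the $\ell_1$ geometry, we use a multiplicative update modeled on the drawdown strategy of Grossman and Zhou [14]. We then use logistic regression to split off parts of the space on which the problem is solved. Density estimation by repeated discrimination against a current model goes back at least to Welling, Zemel and Hinton [21], and related ideas appear in [15, 19]. Contrastive divergence is another way to avoid global expectations, but guarantees such as [13] assume that the model is correct.

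The lower bounds concern access by sampling, and do not apply to algorithms that read the whole map. The multi-round improper algorithm uses polynomially many presence records, and we do not claim the sample size of [8] for it.

Section 2 defines the model, and Section 3 treats a single round. Sections 4 and 5 give the multi-round algorithms. Section 6 proves the lower bounds.

## 2 Maximum Entropy with Background Points

The learner knows a finite space $X$ and features $f:X\to[-1,1]^n$, with $n\ge2$. It does not know the *default* distribution $q_0$ or the *target* $\pi$, which is supported within the support of $q_0$. For example, $X$ may be a set of possible feature vectors, and $q_0$ the distribution of the feature vector of a uniformly random cell of a map. We write $p[h]$ for the expectation of $h$ under $p$.

A *weight function* $r:X\to(0,\infty)$ defines the distribution $q^r=rq_0/q_0[r]$. Its log loss, less that of the default, is
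$$L(r)=\ln q_0[r]-\pi[\ln r].$$
The choice $r=e^{\lambda\cdot f}$ gives the Gibbs distribution $q_\lambda$. Its loss $F(\lambda)=L(e^{\lambda\cdot f})$ is convex, with gradient $q_\lambda[f]-\pi[f]$.

The learner may draw independent presence records from $\pi$. In each *round*, it names a list of weight functions and receives an independent background point from $q^r$ for each entry $r$. The list may depend on everything seen earlier. Finally, the learner returns a weight function $\hat r$. It is proper if $\hat r=e^{\hat\lambda\cdot f}$ for some $\hat\lambda$, of any norm.

Fix $B\ge1$ and $R\in[1,\infty]$, both known to the learner. Let $g_\lambda=\lambda\cdot f-\ln q_0[e^{\lambda\cdot f}]$ be the log density of $q_\lambda$ relative to $q_0$. The *regret* of $\hat r$ is
$$L(\hat r)-\min_{\|\lambda\|_1\le B}\bigl(-\pi[\min\{g_\lambda,\ln R\}]\bigr).$$
In Sections 3–5, $\lambda^*$ attains this minimum, $g^*=g_{\lambda^*}$, and $g^\circ=\min\{g^*,\ln R\}$. The regret is then
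$$\ln q_0[\hat r]+\pi[g^\circ-\ln\hat r].\tag{1}$$
Setting $\phi=(f,1)$, we have $g^*=\theta^*\cdot\phi$ with $\|\theta^*\|_1\le2B$.

We use two standard tools. The first is online mirror descent [20]. On the $\ell_1$-ball of radius $D$ in $\mathbb R^d$, for any parameter $\zeta>0$, it chooses each $\theta_s$ from $\gamma_1,\dots,\gamma_{s-1}$ so that
$$\sum_s\gamma_s\cdot(\theta_s-\theta)\le\frac{D^2\ln(2d)}{\zeta}+\frac\zeta2\sum_s\|\gamma_s\|_\infty^2\tag{2}$$
for every sequence $\gamma_s$ and every $\theta$ in the ball. On a Euclidean ball, the same holds with $\|\gamma_s\|_2$ and without the logarithm.

The second is path sampling [12]. By the fundamental theorem of calculus,
$$\ln q_0[r]=\int_0^1q^{r^s}[\ln r]\,ds,\qquad
F(\lambda)-F(\lambda')=\int_0^1(\lambda-\lambda')\cdot\bigl(q_{\lambda'+s(\lambda-\lambda')}[f]-\pi[f]\bigr)\,ds.\tag{3}$$
Choosing $s$ at random gives bounded unbiased estimates. Thus either quantity can be estimated in one round.

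Sections 4 and 5 have an accuracy parameter $\epsilon\in(0,1/2]$ and a budget parameter $K\ge81$. There, *polynomial* means bounded by a fixed polynomial in $K$, $B$, $\ln n$ and $1/\epsilon$. Each algorithm makes polynomially many random estimates. By Markov's or Chebyshev's inequality, each estimate achieves any prescribed inverse-polynomial error and failure probability with polynomially many points. We call this *high probability*, and choose the sample sizes so that the total failure probability is at most $0.1$.

## 3 Bounding the Loss with a Single Background Sample

A fitted Gibbs density may be enormous on cells that the background sample missed. Capping the density removes this danger, much as truncation does in importance sampling [6, 10].

**Theorem 1.** *Let $R<\infty$ and $N\ge4B^2R\ln(2n+2)$. There is a learner that uses $N$ points from $q_0$ and, on average, $N/R$ presence records, and whose expected regret is at most*
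$$7B\sqrt{\frac{R\ln(2n+2)}{N}}.$$

*Proof.* Run mirror descent for $N$ steps on $\{\|\theta\|_1\le2B\}$. Put $g_s=\theta_s\cdot\phi$ and $h_s=\min\{e^{g_s},R\}$. Let $x_s\sim q_0$, and let $\chi_s$ be a Bernoulli variable with mean $1/R$. Draw $x_s'\sim\pi$ if $\chi_s=1$, and use
$$\gamma_s=h_s(x_s)\phi(x_s)-R\chi_s\,\mathbf 1\{g_s(x_s')\le\ln R\}\,\phi(x_s').$$
Conditionally on the past, $\mathbb E\|\gamma_s\|_\infty^2\le2R(q_0[h_s]+1)$. For every $h>0$,
$$h(\ln h-g^*)\ge h-e^{g^*}.\tag{4}$$
Also $g_s\ge\ln h_s$ everywhere, and $g^\circ\le\ln h_s$ wherever $g_s>\ln R$. Hence, again conditionally,
$$\mathbb E[\gamma_s\cdot(\theta_s-\theta^*)]\ge q_0[h_s]-1+\pi[g^\circ-\ln h_s].$$

Return $\hat r=\frac1N\sum_sh_s$. By Eq. (2) and concavity of the logarithm,
$$\mathbb E\bigl[(1-\zeta R)q_0[\hat r]-1+\pi[g^\circ-\ln\hat r]\bigr]\le\frac{4B^2\ln(2n+2)}{\zeta N}+\zeta R.$$
Choose $\zeta R=B\sqrt{R\ln(2n+2)/N}\le1/2$. Then $(1-\zeta R)Z-1\ge\ln Z-2\zeta R$ for all $Z>0$, and Eq. (1) gives the result. ∎

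With $m=N/R$, this is the rate of [8].

## 4 An Accelerated Algorithm and Convergence Proof

In this section, we minimize $F$ using few rounds. After adding the negations of the features, we may assume that $\lambda^*\ge0$. Put
$$P=13+8\ln n,\qquad b=\max\{1,\,BP/\ln K\}.$$

For $p\in\mathbb R_{\ge0}^n$ and $\sigma\ge0$, define the convex function
$$G_p(\lambda)=\mathbb E\,F(\lambda+\sigma\sqrt p\,\xi),$$
where $\xi$ is standard Gaussian and $\sqrt p\,\xi$ is a coordinatewise product. Then $G_0=F$, and
$$G_p\le G_{p'}\le G_p+\tfrac12\sigma^2\|p'-p\|_1\qquad\text{whenever }p\le p'.\tag{5}$$
Indeed, passing from $p$ to $p'$ adds independent Gaussian noise. The first inequality follows from convexity. The second follows by moving the expectation over this noise inside $\ln q_0[\cdot]$ and using $|f_j|\le1$. Differences of $G_p$ can be estimated by Eq. (3), with fresh noise for each point.

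The first lemma says that one round suffices to minimize $G_p$ near a given point and to certify the result. Smoothing enlarges the neighborhood.

**Lemma 1.** *Suppose that $\|p\|_1\le P$, $0\le\rho_1\le\ln K$ and $0\le\rho_2\le\sigma\sqrt{\ln K}$. Given $y$, one round with polynomially many points produces vectors $\bar\lambda$ and $c$ such that $\|\bar\lambda-y\|_1\le\rho_1+\rho_2\sqrt P$ and, for any fixed $\lambda$, with high probability,*
$$G_p(\lambda)\ge G_p(\bar\lambda)+c\cdot(\lambda-y)+\rho_1\|c\|_\infty+\rho_2\|\sqrt p\,c\|_2-\delta.\tag{6}$$
*Here $\rho_2$, $1/\delta$ and $\|\lambda-y\|_1$ are assumed to be polynomial.*

*Proof.* For $s=1,\dots,S$, draw a Gaussian vector $\xi_s$ and a batch of points from $q_{y+\sigma\sqrt p\xi_s}$. This takes one round. We process the batches in order, keeping iterates
$$\lambda_s=y+w_s+\sqrt p\,v_s,\qquad\|w_s\|_1\le\rho_1,\quad\|v_s\|_2\le\rho_2.$$

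In batch $s$, accept each point $x$ with probability $e^{w_s\cdot f(x)-\rho_1}\in[K^{-2},1]$. The first accepted point $x_s$ has distribution $q_{y+w_s+\sigma\sqrt p\xi_s}$. We may analyze infinite batches, since with high probability only polynomially many points are examined. Let $t_s=v_s/\sigma$, or $t_s=0$ if $\sigma=0$. Draw $x_s'\sim\pi$ and set
$$\gamma_s=e^{t_s\cdot\xi_s-\|t_s\|_2^2/2}\bigl(f(x_s)-f(x_s')\bigr).$$
The exponential factor shifts the mean of $\xi_s$ to $t_s$. Therefore, conditionally on the earlier steps,
$$\mathbb E\gamma_s=\nabla G_p(\lambda_s),\qquad\mathbb E\|\gamma_s\|_\infty^2\le4e^{\|t_s\|_2^2}\le4K.$$

Update $w_s$ by mirror descent with $\gamma_s$, and $v_s$ by its Euclidean version with $\sqrt p\,\gamma_s$. Let $\bar\lambda$ and $c$ be the averages of the $\lambda_s$ and the $\gamma_s$. With tuned step sizes, Eq. (2) gives
$$\frac1S\sum_s\gamma_s\cdot(\lambda_s-y)\le-\rho_1\|c\|_\infty-\rho_2\|\sqrt p\,c\|_2+e_1,$$
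where $e_1\ge0$ has mean $O((\rho_1+\rho_2)\sqrt{KP/S})$. By convexity,
$$G_p(\lambda)\ge G_p(\bar\lambda)+\frac1S\sum_s\gamma_s\cdot(\lambda-\lambda_s)-e_2,$$
where $e_2$ is an average of $S$ martingale differences with polynomial variance. For polynomial $S$, we have $e_1+e_2\le\delta$ with high probability. Combining the two inequalities proves Eq. (6). The bound on $\|\bar\lambda-y\|_1$ follows from the Cauchy–Schwarz inequality. ∎

We will use the certificates $c$ to improve a guess $z$ for $u=\lambda^*/B$. The noise profile $p$ must dominate $z$. It must also be nondecreasing with small total mass, so that Eq. (5) controls all the changes in the objective together. The following update has these properties.

Fix $\kappa>0$, and start with $p_j=1/n$ and $z_j=1/(2n)$. Define
$$|c|_p=\max\{\|c\|_\infty,\ \|\sqrt p\,c\|_2/\sqrt\kappa\}.$$
Call $c\ne0$ a *cut* if $c\cdot(z-u)\ge\kappa|c|_p$. Given $c\neq0$, put $d=-c/|c|_p$ and update
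$$W_j=z_je^{d_j}+p_j/2,\qquad p_j'=\max\{p_j,W_j\},\qquad z_j'=W_j-p_j'/2.\tag{7}$$
This preserves $0<z\le p/2$.

**Lemma 2.** *Let $u\ge0$ and $\|u\|_1\le1$. After $k$ updates, all made with cuts, $\|p\|_1\le P$ and $k\le P/\kappa$.*

*Proof.* We have $z_j'p_j'\ge z_jp_je^{d_j}$. This is an equality if $W_j\le p_j$. Otherwise, it is the inequality $W_j^2/2\ge p_j(W_j-p_j/2)$. So the sum of $d_j$ over all the updates is at most
$$\ln(2n^2z_jp_j)\le2\ln(n\|p\|_1).$$

The quantity $\sum_j(z_j+p_j/2)$ starts at $1$. In one update, it changes by
$$\sum_jz_j(e^{d_j}-1)\le z\cdot d+\sum_jz_jd_j^2\le(u\cdot d-\kappa)+\kappa/2.$$
Summing over the updates gives $\|p\|_1+k\kappa\le2+4\ln n+4\ln\|p\|_1$. Since $4\ln s\le s/2+4.5$, we obtain $\|p\|_1/2+k\kappa\le P/2$. ∎

Figure 1 shows one stage of the algorithm, with error scale $\eta$. We take $\kappa=P\tau$ and use one of two settings.

| Setting | $\tau$ | $\sigma^2$ | $\rho_1$ | $\rho_2$ |
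|---|---|---|---|---|
| unsmoothed | $b^{-2/3}$ | $0$ | $\tau^{3/2}BP$ | $0$ |
| smoothed, for $\eta\ge\sqrt b\ln K$ | $b^{-1/2}$ | $\eta/P$ | $\tau^2BP$ | $\tau B\sqrt\kappa$ |

In both settings, $\rho_1=BP/b\le\ln K$. In the second, $\rho_2^2/\sigma^2=\tau^3B^2P^2/\eta\le\ln K$. So Lemma 1 applies. As long as $\|p\|_1\le P$, both settings also satisfy
$$\rho_1\|c\|_\infty+\rho_2\|\sqrt p\,c\|_2\ge\tau B\kappa|c|_p,\qquad\rho_1+\rho_2\sqrt P\le2\tau BP.\tag{8}$$

> **Input:** a vector $\lambda$ and a scale $\eta$
>
> Initialize $z$ and $p$. Repeat $\lceil30/\tau\rceil$ times:
> 1. Apply Lemma 1 at $y=(1-\tau)\lambda+\tau Bz$, with $\delta=\tau\eta/16$.
> 2. Estimate $G_p(\lambda)-G_p(\bar\lambda)$ to within $\tau\eta/8$.
> 3. If the estimate is at least $\tau\eta/4$, set $\lambda=\bar\lambda$. Otherwise apply Eq. (7), leaving the loop if $c=0$ or if $\|p\|_1$ comes to exceed $P$.
>
> Estimate $F$ to within $\eta/2$ at every value taken by $\lambda$.
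>
> **Output:** the value with the smallest estimate

**Fig. 1.** One stage of the accelerated algorithm. It uses $O(1/\tau)$ rounds.

**Lemma 3.** *Let $\eta$ and $1/\eta$ be polynomial. If the input satisfies $\|\lambda\|_1\le3BP$ and $F(\lambda)\le F(\lambda^*)+4\eta$, then the output has norm at most $3BP$ and, with high probability, loss at most $F(\lambda^*)+2\eta$.*

*Proof.* By Eq. (8), $\|\bar\lambda\|_1\le(1-\tau)\|\lambda\|_1+3\tau BP$, which gives the norm bound. For the loss, it suffices to show that some value of $\lambda$ has $F(\lambda)\le F(\lambda^*)+\eta$. Suppose that none does.

By Eq. (5), every iteration then starts with $G_p(\lambda)\ge G_p(\lambda^*)+\eta/2$. So the point $\lambda^\circ=(1-\tau)\lambda+\tau\lambda^*$ satisfies
$$G_p(\lambda^\circ)\le G_p(\lambda)-\tau\eta/2.$$
If the iteration rejects $\bar\lambda$, then $G_p(\bar\lambda)\ge G_p(\lambda)-3\tau\eta/8$. Applying Eq. (6) at $\lambda^\circ$, together with Eq. (8), gives
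$$\tau B\,c\cdot(z-u)=c\cdot(y-\lambda^\circ)\ge\tau B\kappa|c|_p+\tau\eta/16.$$
Thus $c$ is a cut. By Lemma 2, the loop is never left early, and there are at most $1/\tau$ rejections.

Now consider $G_p(\lambda)-\sigma^2\|p\|_1/2$. By Eq. (5), it starts at or below $F(\lambda^*)+4\eta$, stays above $F(\lambda^*)+\eta/2$, and does not increase when $p$ grows. Each acceptance lowers it by at least $\tau\eta/8$, so there are at most $28/\tau$ acceptances. This accounts for at most $29/\tau$ iterations, a contradiction. ∎

**Theorem 2.** *With polynomially many background points and presence records, one can find $\hat\lambda$ with $\|\hat\lambda\|_1\le3BP$ such that, with high probability,*

*(a) $F(\hat\lambda)\le\min_{\|\lambda\|_1\le B}F(\lambda)+\epsilon$, using $O(b^{2/3}\ln(B/\epsilon))$ rounds; or*

*(b) $F(\hat\lambda)\le\min_{\|\lambda\|_1\le B}F(\lambda)+4\sqrt b\ln K$, using $O(\sqrt b\ln(2B))$ rounds.*

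*Proof.* Take $R=\infty$, so that $\lambda^*$ attains the displayed minimum. Since $F(0)-F(\lambda^*)\le2B$, we can start with $\lambda=0$ and $\eta=B/2$, and halve $\eta$ after each stage. For (a), run unsmoothed stages until $4\eta\le\epsilon$. For (b), run smoothed stages until $\eta<\sqrt b\ln K$. ∎

Part (a) gives a proper learner with regret at most $\epsilon$ for every $R$. It can also be run with the empirical distribution $\tilde\pi$ of a fixed sample as its target. As in Lemma 1 of [8], this adds at most $4BP\|\tilde\pi[f]-\pi[f]\|_\infty$ to the regret.

## 5 An Algorithm That Splits the Sample Space

Theorem 2(b) is faster, but leaves an error of order $\sqrt b\ln K$. We now remove this error at a rate of about $\ln K$ per round, by giving up the Gibbs form.

The output is built from *pieces* $(\omega,h)$, where $\omega:X\to(0,1]$ describes a fractional part of the space and $h$ is a weight function. Define
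$$\mathcal R(\omega,h)=q_0[\omega(h-e^{g^*})]+\pi[\omega(g^\circ-\ln h)].$$
This is linear in $\omega$. Suppose that $\sum_i\omega_i=1$ and $\hat r=\sum_i\omega_ih_i$. By Eq. (1), the inequality $\ln Z\le Z-1$, and concavity of the logarithm,
$$\text{regret of }\hat r\le\sum_i\mathcal R(\omega_i,h_i).\tag{9}$$

The next lemma shows that logistic regression against a current estimate $r$ solves the problem on the part of the space where the two samples overlap. It is an online form of the balancing property of overlap weights [16].

**Lemma 4.** *Let $1/\epsilon_1\ge1$ be polynomial, and let $q_0[\omega r]$ be within a sufficiently small inverse polynomial of $1$. One round with polynomially many points produces functions $g_s$ and $a_s:X\to(0,1)$, for $s=1,\dots,S$, such that, with high probability,*
$$\frac1S\sum_s\mathcal R(\omega a_s,e^{g_s})\le\epsilon_1\qquad\text{and}\qquad q_0[\omega r(1-\bar a)]\le\frac1K,$$
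*where $\bar a$ is the average of the $a_s$.*

*Proof.* Let $K'=(4B+2)K$. Run mirror descent on $\{\|\theta\|_1\le2B\}$, with
$$g_s=\theta_s\cdot\phi,\qquad a_s=\frac{K'r}{K'r+e^{g_s}},$$
$$\gamma_s=K'(1-a_s(x_s))\phi(x_s)-\omega(x_s')a_s(x_s')\phi(x_s'),$$
where $x_s\sim q^{\omega r}$ and $x_s'\sim\pi$. Then $\|\gamma_s\|_\infty\le K'+1$. Since $K'r(1-a_s)=a_se^{g_s}$, the conditional mean of $\gamma_s$ is within $K'|q_0[\omega r]-1|$, in every coordinate, of
$$\bar\gamma_s=q_0[\omega a_se^{g_s}\phi]-\pi[\omega a_s\phi].$$
By Eq. (4), $\bar\gamma_s\cdot(\theta_s-\theta^*)\ge\mathcal R(\omega a_s,e^{g_s})$. The first claim follows from Eq. (2) and Chebyshev's inequality for the martingale error.

For the second claim, note that $g^\circ\ge-2B$ and $g_s\le2B$. Hence
$$\mathcal R(\omega a_s,e^{g_s})\ge K'q_0[\omega r(1-a_s)]-1-4B.$$
Average over $s$ and use the first claim. ∎

If $\bar a$ covers much of the target, we can split it off. Otherwise, $1-\bar a$ marks a region that is likely under the target but unlikely under our estimate, and raising the estimate there gains about $\ln K$.

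Figure 2 gives the algorithm. It uses the notation
$$\pi_\omega=\frac{\omega\pi}{\pi[\omega]},\qquad\alpha=\Bigl(\frac{\epsilon}{20B}\Bigr)^2,\qquad\Delta=\min\{\ln R,\,4\sqrt b\ln K\}.$$

> Set $\omega=1$. Repeat the following *epoch*:
> 1. Estimate $\pi[\omega]$ to within $\alpha$. If the estimate is at most $2\alpha$, record the piece $(\omega,\alpha)$ and stop.
> 2. If $\Delta=\ln R$, set $r=1$. Otherwise, apply Theorem 2(b) to the target $\pi_\omega$ and the default $q^\omega$, and set $r=e^{\hat\lambda\cdot f}$.
> 3. Repeat $\lceil4(\Delta+\ln(1/\alpha)+3)/\ln K\rceil$ times:
>    - Using Eq. (3), rescale $r$ as Lemma 4 requires. Apply the lemma, and estimate $\pi_\omega[\bar a]$ to within $1/8$.
>    - If the estimate is at least $3/8$, record the pieces $(\omega a_s/(2S),e^{g_s})$, replace $\omega$ by $\omega(1-\bar a/2)$, and begin a new epoch.
>    - Otherwise, replace $r$ by $r(1+K(1-\bar a))$.
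> 4. Rescale $r$ so that $q_0[\omega r]\in[1/2,2]$. Record the piece $(\omega,\alpha r)$ and stop.
>
> **Output:** $\hat r=\sum_i\omega_ih_i$, summed over the recorded pieces

**Fig. 2.** An algorithm that splits the sample space.

**Theorem 3.** *With probability at least $0.9$, the algorithm of Figure 2 has regret at most $\epsilon$. It uses polynomially many background points and presence records, and*
$$O\left(\Bigl(1+\min\Bigl\{\frac{\ln R}{\ln K},\sqrt{\frac{B\ln n}{\ln K}}\Bigr\}\Bigr)\ln^2\frac B\epsilon\right)$$
*rounds.*

*Proof.* Assume that all the estimates succeed. A run that exceeds the stated resources is aborted.

When a new epoch begins, we have $\pi_\omega[\bar a]\ge1/4$, so $\pi[\omega]$ is multiplied by at most $7/8$. Thus there are at most $I=O(\ln(B/\epsilon))$ epochs. Together with Theorem 2(b), this gives the bound on rounds.

After step 1, we have $\pi[\omega]\ge\alpha$, so $\pi_\omega$ can be sampled by rejection at polynomial cost. Also $\omega\ge2^{-I}$, and the range of $\ln r$ has polynomial length. Hence the rescalings have polynomial cost.

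It remains to bound the terms of Eq. (9). Take $\epsilon_1=\epsilon/I$. By Lemma 4, the pieces from step 3 contribute at most $\epsilon/2$ altogether. A final piece from step 1 contributes at most
$$\alpha+3\alpha(2B+\ln(1/\alpha))\le\epsilon/2.$$

To handle a final piece from step 4, consider
$$D(r)=\ln q_0[\omega r]+\pi_\omega[g^\circ-\ln r],$$
which is unchanged by rescaling. Clearly $D(1)\le\ln R$. Moreover, since $q_0[\omega e^{g^*}]\le1$ and $g^\circ\le g^*$, the value $D(e^{\lambda\cdot f})$ is at most the excess loss of $\lambda$ over $\lambda^*$ for the pair $(\pi_\omega,q^\omega)$. So $D(r)\le\Delta$ after step 2.

Whenever $r$ is replaced, $\pi_\omega[1-\bar a]\ge1/2$. By Lemma 4, $q_0[\omega r]$ grows by a factor of at most $3$. Since $\ln(1+Kt)\ge t\ln K$ for $t\in[0,1]$, the value $D(r)$ falls by at least
$$\tfrac12\ln K-\ln3\ge\tfrac14\ln K.$$
Therefore $D(r)\le\ln\alpha-3$ in step 4, and
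$$\mathcal R(\omega,\alpha r)\le2\alpha+\pi[\omega](-3+\ln2)\le0.\qquad∎$$

If the default is uniform on a map with $M$ cells, then $R=M$ already gives the uncapped benchmark. Each round can be carried out in one pass by weighted reservoir sampling. So $O(\ln M\cdot\ln^2(B/\epsilon))$ passes suffice, storing only polynomially many cells.

## 6 Lower Bounds

In this section, a learner may be randomized and has unlimited computation. It uses at most $T$ rounds and $N$ background points in total, where $1\le T\le N$ and $N\ge2$. We write $C$ for a sufficiently large absolute constant.

Both proofs construct a random map with a uniform default. We compare the real run with an *ideal* run, in which certain cells are withheld in each round. The two answers to a query can be coupled to agree unless the real answer is a withheld cell. Thus the probability that the runs differ is at most the sum, over the queries of the ideal run, of the expected mass placed on withheld cells.

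For a distribution $U$, an *upper $\beta$-quantile* of $r$ is a number $\vartheta$ with $U(r>\vartheta)\le\beta\le U(r\ge\vartheta)$.

**Theorem 4.** *Suppose that $B\ge CT^{3/2}\ln N$, $n\ge CB^3$ and $R\ge3$. For every proper learner, there is an instance on which its regret exceeds $0.1$ with probability at least $0.9$. This holds even if the target is known, and the map has at most $CN^{10}$ cells.*

*Proof.* Put
$$W=1000NT,\qquad M=10^4W^3,\qquad H=2(T+3)\ln M.$$
The hypotheses give $B\ge H\sqrt{20(T+2)}$ and $n\ge1600H^2(T+2)^2$.

Let $v_1$ be the all-ones vector, and let $v_2,\dots,v_{T+2}$ be independent and uniform on $\{-1,1\}^n$. Let $U$ be the distribution of $(v-v')/2$ for independent uniform sign vectors $v,v'$. We describe cells by their feature vectors. The map contains

- $M$ cells at $0$, on which the target is uniform;
- $M$ cells at $-v_1/H$;
- $W^3$ *decoys*, drawn independently from $U$;
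- one cell at $a_t=(v_t-v_{t+1})/2$ for each $t=1,\dots,T+1$.

There are at most $W^5$ cells. Up to an additive constant, $F(\lambda)=\ln\Phi(\lambda)$, where $\Phi(\lambda)=M^{-1}\sum_xe^{\lambda\cdot x}$ and the sum is over cells.

*A good competitor.* Let $\lambda^*=(4H/n)\sum_{t=1}^{T+2}v_t$. Each $\lambda^*\cdot v_t$ has mean $4H$ and variance $16H^2(T+1)/n$. So with probability at least $0.99$, all of them are within $1$ of $4H$. In that case,
$$\|\lambda^*\|_2^2\le20H^2(T+2)/n\le1,\qquad\|\lambda^*\|_1\le B,\qquad\lambda^*\cdot a_t\le1.$$
The decoys then contribute at most $10^{-4}e^{1/4}$ to $\Phi(\lambda^*)$ in expectation. By Markov's inequality, with probability at least $0.98$ overall,
$$\|\lambda^*\|_1\le B\qquad\text{and}\qquad\Phi(\lambda^*)\le1+e^{-3}+0.02+e(T+1)/M\le1.08.$$
Call such a map *good*. The relative density of $q_{\lambda^*}$ at $0$ is below $3$, so the cap has no effect.

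*What success requires.* On a good map, regret at most $0.1$ implies $\Phi(\hat\lambda)\le1.2$. Hence $\hat\lambda\cdot v_1\ge H$, and $\hat\lambda\cdot x\le\ln M$ at every cell. Summing along the chain of the $a_t$ gives
$$\hat\lambda\cdot v_{T+2}\ge H-2(T+1)\ln M=4\ln M.\tag{10}$$

*The decoys cannot be avoided.* Let $\vartheta(r)$ be an upper $1/W$-quantile of $r$ under $U$. Condition on the learner's random choices and on the $v_t$. A fixed sequence of at most $N$ cell labels, given as answers, determines the learner's next query or output $r$. At least $W^3/2$ decoys are independent of this $r$. By the Chernoff bound, except with probability $e^{-W^2/16}$, at least $W^2/4$ of them satisfy $r\ge\vartheta(r)$.

There are at most $(N+1)W^{5N}\le e^{W^2/100}$ label sequences. So, except with probability $0.001$, this property holds for all of them at once. Call this event $\mathcal E$.

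*The chain is revealed slowly.* In round $t$ of the ideal run, withhold the cells $a_s$ with $s>t$. By induction, the queries of round $t$ are independent of $v_{t+1},v_{t+2},\dots$. Given a query $r$, each withheld cell therefore has distribution $U$, and has weight above $\vartheta(r)$ with probability at most $1/W$. Otherwise, on $\mathcal E$, it receives mass at most $4/W^2\le1/W$. The runs thus differ with probability at most $0.001+2NT/W=0.003$.

The ideal output $\hat\lambda$ is independent of $v_{T+2}$. Suppose that it succeeds on a good map and that $\mathcal E$ holds. Some decoy has weight at least the quantile of $e^{\hat\lambda\cdot x}$, so
$$U(\hat\lambda\cdot x>\ln M)\le1/W.$$
For any fixed $\hat\lambda$ with this property, a uniform sign vector $v$ satisfies $\hat\lambda\cdot v>2\ln M$ with probability at most $2/W$. This is because an independent $v'$ has $\hat\lambda\cdot v'\le0$ with probability at least $1/2$.

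By Eq. (10), the probability that the map is good and the real run succeeds is therefore at most $0.01$. Averaging over good maps gives the required instance. ∎

The next construction hides the target itself, so it applies to every kind of output.

**Theorem 5.** *Suppose that $B\ge CT^2\ln N$, $\ln R\ge CT\ln N$ and $n\ge CN^{16}$. For every learner using at most $N$ presence records, there is an instance with binary features on which its regret exceeds $1$ with probability at least $0.9$.*

*Proof.* Put $J=(10^5NT)^2$ and $H=(T+3)\ln J$, and note that $2H\le J$. A cell has $J^2$ categorical variables, each with $J^2$ possible values. There is an indicator feature for each pair of a variable and a value, and any remaining features are zero. Let $U$ be the uniform product distribution, and let $U_j$ be $U$ conditioned on $f_j=1$.

Choose $j_1,\dots,j_{T+1}$ independently and uniformly from the $J^4$ indicators. For $t\le T+1$, *layer* $t$ consists of $M_t=J^{T+3-t}$ independent draws from $U_{j_t}$. Layer $T+2$, the *range*, consists of $J$ independent draws from $U$. The target is uniform on the range. Marginally, every cell has distribution $U$.

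*A good competitor.* Except with probability $(T+1)/J$, all the features $f_{j_t}$ vanish on the range. Consider $\lambda^*=-H\sum_te_{j_t}$, where $e_j$ is the $j$th unit vector. It then gives weight $1$ to each range cell and total weight at most $1$ to all other cells. Hence its relative entropy from the target, computed over cells, is at most $1/J$. Its norm is $(T+1)H\le B$, and its relative density is at most $2J^{T+1}\le R$.

*Each layer hides the deeper ones.* Draw all the presence records in advance, and call their cells *revealed*. Fix $t\le T+1$. Let $r$ be independent of $j_t$, of layer $t$, and of the unrevealed cells in deeper layers. Let $S$ be the total weight of layer $t$, and let $S'$ be the total weight of those deeper cells. We claim that
$$\mathbb E\frac{S'}{S+S'}\le\frac{26}{\sqrt J}.\tag{11}$$

To prove this, fix $r$. Let $\beta=\sqrt J/M_t$, and let $\vartheta$ be an upper $\beta$-quantile of $r$ under $U$. Put $\bar r=\min\{r,\vartheta\}$ and $\mu=U[\bar r]\ge\beta\vartheta$. There are at most $2M_t/J$ deeper cells. So, except with probability $2/\sqrt J$, truncation does not change $S'$. The truncated sum has mean at most $2M_t\mu/J$.

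Next we bound $S$ from below. The distribution $\bar rU/\mu$ has relative entropy at most $\ln(1/\beta)\le H$ with respect to $U$. Since $U$ is a product, the relative entropies of the $J^2$ marginals sum to at most $H$. The average $\ell_1$-distance of these marginals from uniform equals $\mathbb E_j|U_j[\bar r]/\mu-1|$. By Pinsker's inequality and concavity,
$$\mathbb E_j\bigl|U_j[\bar r]/\mu-1\bigr|\le\sqrt{2H/J^2}\le1/\sqrt J.$$
Hence $U_{j_t}[\bar r]\ge3\mu/4$, except with probability $4/\sqrt J$.

Given $j_t$, the sum of $\bar r$ over layer $t$ has variance at most $M_t\vartheta\,U_{j_t}[\bar r]$. The mean of this bound is $M_t\vartheta\mu\le(M_t\mu)^2/\sqrt J$. By Chebyshev's inequality, $S\ge M_t\mu/2$ except with total probability $20/\sqrt J$. So the left side of Eq. (11) is at most $22/\sqrt J+4/J$, which proves the claim.

*The last layer remains.* In round $t$ of the ideal run, withhold the unrevealed cells of layers deeper than $t$. By induction, Eq. (11) applies to each query in that round. The runs thus differ with probability at most $26N/\sqrt J<0.001$.

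Eq. (11) also applies to the ideal output, with $t=T+1$. So with probability at least $0.99$, the output gives mass at most $2600/\sqrt J\le0.026$ to the unrevealed part of the range. The target gives this set mass at least $0.99$. By the data processing inequality, the output's relative entropy from the target is at least
$$0.99\ln(1/0.026)-\ln2>2.$$
Hence the regret exceeds $1$ with probability at least $0.98$ over the map and the run. Averaging over maps completes the proof. ∎

Combining the upper and lower bounds gives the result announced in the introduction.

**Corollary 1.** *Fix a sufficiently large constant $c$. Let $N=\lceil B^c\rceil$, $n=N^{17}$ and $R\in[3,\infty]$. Consider learners that use at most $N$ background points and $N$ presence records, and that have regret at most $0.1$ with probability at least $0.9$ on every instance. As $B\to\infty$, the least possible number of rounds $T\ge1$ is*
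$$\tilde\Theta(B^{2/3})\ \text{ for proper learners},\qquad\tilde\Theta\bigl(\min\{\ln R,\sqrt B\}\bigr)\ \text{ for arbitrary learners},$$
*where the tildes hide powers of $\ln B$.*

*Proof.* The upper bounds are Theorems 2(a) and 3, with $K=81$ and $\epsilon=0.1$. The lower bounds are Theorems 4 and 5, since $\ln N=O(\ln B)$. ∎
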